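# Hierarchical Kernels with Learned Roots: Dimension-Free Convex Approximation of Rule Ensembles on Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex rule learners replace the number of rules by a norm. This paper studies how much is lost by doing so. The features are assumed independent, the error is measured in $L_2$, and a rule is any product of univariate functions. Because rules can cancel, the standard bound on the norm of an ensemble of $r$ rules is exponential in the number of features. We remove the dependence on the number of features altogether.

First, we allow the root of a hierarchical kernel to be any complex-valued rule. Every unit-norm ensemble of $r$ rules is then within $\epsilon$ of a function of norm at most $r/\epsilon$ for a convex combination of such kernels. The same holds for any number of tasks that share their rules. Second, every such single-task ensemble is within $\epsilon$ of a combination of normalized complex-valued rules of total weight $(5r)^{60\ln(3r/\epsilon)}$. With real-valued roots or rules, the loss can be exponential in $r$. The main technical contribution is an operator inequality on three copies of a feature space. It also gives a polynomial, dimension-free inverse theorem for the product test of Harrow and Montanaro, valid at every acceptance probability.

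**Keywords:** multiple kernel learning, rule ensemble learning, multi-task learning, tensor nuclear norm, product test

## 1. Introduction

The aim of Rule Ensemble Learning (REL) is a predictor made of few rules (Friedman and Popescu, 2008). Since the number of rules is hard to optimize, it is usually replaced by a norm. Hierarchical Kernel Learning (HKL) (Bach, 2008) provides such a norm on a lattice of product kernels. Jawanpuria, Nath and Ramakrishnan (2015) applied it to conjunctions and observed that it favors nodes near the root of the lattice. Their generalization, gHKL, softens this bias and extends to multiple tasks. It is solved by an active set method whose cost depends on the number of selected kernels.

This approach presupposes that a function with few rules has a small norm, and there are two reasons to doubt that it does. The first is depth. With the weights used for REL, the gHKL penalty of a node is exponential in its distance from the root. The second is cancellation, which also affects the plain $\ell_1$ penalty. An ensemble of unit size can have arbitrarily large coefficients, as the two-rule ensemble $t^{-1}\big(\prod_j(1+tx_j)-1\big)$ shows when $t\to0$. One must then look for another representation. For $r$ rules on $p$ features, the standard change of basis gives total weight $r^{(p-1)/2}$.

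This paper resolves both difficulties for independent features and approximation in $L_2$. A rule is any product of univariate functions, so conjunctions of any length, soft conjunctions and sub-products are all included. The idea is to keep the exponential depth penalty and to learn the root, which may be any complex-valued rule. For a target of unit norm made of $r$ rules, we prove the following.

- The target is within $\epsilon$ of a function of norm at most $r/\epsilon$ for a convex combination of rooted kernels (Theorem 1). The bound does not depend on $p$, on the lengths or coefficients of the rules, or on the number of tasks sharing them.
- An active set method on the population squared loss, with exact maximization over roots, reaches error $\epsilon$ after selecting at most $\lceil 8r^2/\epsilon^4\rceil$ kernels (Theorem 6).
- A single-task target is within $\epsilon$ of a combination of normalized complex-valued rules whose total weight is quasi-polynomial in $r/\epsilon$ and independent of $p$ (Theorem 7). In particular, a complex tensor of rank $r$ and of any order has correlation $\exp(-O(\log^2 2r))$ with a rank-one tensor.

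To our knowledge, no bound independent of the order was known in the last statement for general $r$. Complex values are essential: with real-valued roots or rules the loss can be exponential in $r$, even when the target is made of real rules (Proposition 9).

The dual of the proposed norm is polynomially equivalent, on unit vectors, to the acceptance probability of the product test of quantum information theory (Theorem 5). This describes the states that pass the test with small but non-negligible probability.

The rest of the paper is organized as follows. Section 2 reviews earlier work. Section 3 presents the formulation, the main theorem and the dual inequality behind it. Section 4 treats the active set method, and Section 5 treats the $\ell_1$ penalty on rules. Section 6 gives lower bounds and Section 7 concludes. All proofs are in Appendix A.

## 2. Related Works

### 2.1 Hierarchical Kernel Learning

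In HKL a predictor is a sum of components $f_v$ indexed by the nodes of a directed acyclic graph, here the subsets of $[p]=\{1,\dots,p\}$. The gHKL regularizer is $\sum_v d_v\|f_{D(v)}\|_\rho$, where $D(v)$ is the set of descendants of $v$ and $\rho\in(1,2]$. For REL, Jawanpuria et al. (2015) take $d_v=a^{|v|}$ with $a>1$. The regularizer is then at least $a^{|v|}\|f_v\|$ for every $v$, whatever the value of $\rho$.

Their optimality condition (Theorem 5 and Appendix A.11 of that paper) uses auxiliary product kernels that fix one conjunction and discount its descendants geometrically. The kernels of Section 3 are modeled on these. We use them as base kernels and let the fixed rule vary continuously. Learning convex combinations of continuously parameterized kernels goes back to Argyriou et al. (2005).

### 2.2 Number of Rules versus Total Weight

Sums of products of univariate functions are tensors of low rank (Beylkin et al., 2009), and their least total weight is the nuclear norm (Friedland and Lim, 2018). The divergence of coefficients was studied by de Silva and Lim (2008). The general comparisons between rank and norm that we know are exponential in the order. Examples are the bound $r^{(p-1)/2}$ above (see Li et al., 2018) and the bound $r^{3(p-1)/2}$ for an entrywise analogue used in tensor completion (Ghadermarzy et al., 2019). For real tensors of rank two, Eisenmann and Uschmajew (2023) found the sharp ratio of the spectral norm to the Frobenius norm, which stays bounded below as the order grows.

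Quasi-polynomial bounds are known in some settings with Boolean factors. They concern inclusion-exclusion formulas (Goaoc et al., 2015) and the sparsity and weight of Boolean functions (Chattopadhyay et al., 2025). Those arguments use the discreteness of the factors, which is not available here.

### 2.3 The Product Test

The product test accepts a unit tensor with probability equal to the average purity of its marginals. Harrow and Montanaro (2013) showed that this probability is near one only if the tensor is near a rank-one tensor. Soleimanifar and Wright (2022) gave a sharper proof by induction over the factors. No such conclusion is possible at probability $1/2$ or below. A normalized $n\times n$ identity matrix is accepted with probability greater than $1/2$, yet its best rank-one correlation is $n^{-1/2}$. Theorem 5 identifies the structure that persists in this range.

Our proofs also proceed one factor at a time. The idea that conditioning on some factors simplifies the others comes from correlation rounding and its quantum version (Barak et al., 2011; Brandão and Harrow, 2016). Section 5 also borrows the reconstruction of a matrix from its slices (Goreinov et al., 1997) and color coding (Alon et al., 1995).

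## 3. Hierarchical Kernels with Learned Roots

Throughout, the features $x_1,\dots,x_p$ are independent. Let $\mathcal H_j$ be a nonzero finite-dimensional space of complex square-integrable functions of $x_j$, closed under conjugation. For example, it may be spanned by the constant and the basic propositions about $x_j$. No bound below depends on its dimension.

By independence, $\mathcal H=\bigotimes_j\mathcal H_j$ with the $L_2$ inner product is the Hilbert tensor product. Inner products are conjugate-linear in the first argument. We write $\mathcal H_S=\bigotimes_{j\in S}\mathcal H_j$, with $\mathcal H_\emptyset=\mathbb C$. A *rule* is a product $\prod_j\phi_j(x_j)$ with $\phi_j\in\mathcal H_j$.

### 3.1 Primal Formulation

A *root* is a tuple $u=(u_1,\dots,u_p)$ of unit vectors $u_j\in\mathcal H_j$. Put $P_j=u_ju_j^*$ and $Q_j=I-P_j$. Every $f\in\mathcal H$ decomposes orthogonally over the subset lattice:

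$$f=\sum_{v\subseteq[p]}f^u_v,\qquad f_v^u=\Big(\bigotimes_{j\in v}Q_j\otimes\bigotimes_{j\notin v}P_j\Big)f .$$

We call $|v|$ the *depth* of the component $f_v^u$. For the constant root this is the usual decomposition into interactions. Fix $\theta=13/14$ and define

$$K_u=\bigotimes_{j=1}^p(P_j+\theta Q_j),\qquad \|f\|_u^2=\langle f,K_u^{-1}f\rangle=\sum_v\theta^{-|v|}\|f^u_v\|^2. \tag{1}$$

If $k_j$ is the reproducing kernel of $\mathcal H_j$, then $\|\cdot\|_u$ is the norm associated with the product kernel

$$k_u(\mathbf x,\mathbf x')=\prod_{j=1}^p\Big(\theta k_j(x_j,x_j')+(1-\theta)u_j(x_j)\overline{u_j(x_j')}\Big).$$

A *mixture* $\mu$ is a finitely supported probability distribution on roots. We set

$$K_\mu=\sum_u\mu(u)K_u,\qquad \|f\|_\mu^2=\langle f,K_\mu^{-1}f\rangle,\qquad \Omega(f)=\inf_\mu\|f\|_\mu. \tag{2}$$

Thus $\Omega$ is the usual multiple kernel learning regularizer for the family $\{k_u\}$ (Micchelli and Pontil, 2005). It acts as an $\ell_1$-norm across roots and as a weighted $\ell_2$-norm within the lattice of each root.

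### 3.2 Multi-task Formulation and Main Theorem

For $T$ tasks, let $f=(f_1,\dots,f_T)\in\mathcal H^T$. Operators act on each task, and inner products are summed over tasks. Definition (2) then describes one kernel shared by all the tasks.

Let $C^f=\sum_t f_tf_t^*$. For an operator $C$ on $\mathcal H$, let $C_S$ be its partial trace over the features outside $S$. In products with operators on $\mathcal H$, we identify $C_S$ with $C_S\otimes I$. The *unfolding rank* of $f$ is

$$\max_{S\subseteq[p]}\operatorname{rank}C^f_S,$$

where each rank is taken on $\mathcal H_S$. If all tasks are linear combinations of the same $r$ rules, the range of $C_S^f$ lies in the span of their $r$ partial products over $S$. The unfolding rank is then at most $r$. Our results need only this weaker property.

**Theorem 1** *Let the features be independent, and let $f\in\mathcal H^T$ have $\|f\|=1$ and unfolding rank at most $r$. There is a mixture $\mu$ such that for every $\epsilon\in(0,1]$ some $\tilde f\in\mathcal H^T$ satisfies*

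$$\|f-\tilde f\|\le\epsilon\qquad\text{and}\qquad\|\tilde f\|_\mu\le r/\epsilon .$$

*If $f$ is real-valued, then $\tilde f$ and the kernel $\sum_u\mu(u)k_u$ can be taken real-valued, although the roots may be complex.*

The proof is in Appendix A.4. A heavier depth penalty changes only the degree of the polynomial.

**Corollary 2** *In the setting of Theorem 1, let $0<\theta'\le\theta$, and let $\|\cdot\|'_\mu$ be defined with $\theta'$ in place of $\theta$. Then some $\hat f$ satisfies $\|f-\hat f\|\le2\epsilon$ and*

$$\|\hat f\|'_\mu\le(r/\epsilon)\,(r/\epsilon^2)^{14\ln(1/\theta')}.$$

The proof is in Appendix A.5.

### 3.3 Dual Formulation

Define $\Omega^*(g)^2=\max_u\langle g,K_ug\rangle$. By the Cauchy–Schwarz inequality,

$$|\langle g,f\rangle|\le\langle g,K_\mu g\rangle^{1/2}\|f\|_\mu\le\Omega^*(g)\|f\|_\mu . \tag{3}$$

To prove Theorem 1 we need roots at which $\langle g,K_ug\rangle$ is large whenever $g$ correlates with $f$. We construct them one feature at a time. The difficulty is that no constant factor may be lost at any feature, since such losses would multiply to an exponential in $p$.

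We avoid the loss by working with two copies of $f$ and one copy of $g$. On three copies of a space, let $F_{12}$ and $F_{13}$ exchange the indicated copies, and put

$$W=\tfrac12I+\tfrac14F_{12}+\tfrac14F_{13}\succeq0 .$$

**Lemma 3** *Let $B\succeq0$ have trace one on a finite-dimensional complex Hilbert space. Let $u$ be a unit eigenvector for its largest eigenvalue, and let $K=uu^*+\theta(I-uu^*)$. There are finitely many operators $A_i\succeq0$ such that*

$$W\preceq\sum_iA_i\otimes A_i\otimes K\qquad\text{and}\qquad\sum_i(\operatorname{tr}A_iB)^2\le1 .$$

The proof is in Appendix A.2. The exchange $F_{13}$ lets us shrink the third copy toward $u$, at the price of expanding the first copy in the directions orthogonal to $u$. That price is proportional to $1-\lambda_{\max}(B)$. The exchange $F_{12}$ yields a saving proportional to the same quantity, which covers it. Iterating the lemma gives the key inequality of the paper.

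**Proposition 4** *Draw disjoint sets $S,S'\subseteq[p]$ by placing each feature independently in $S$, in $S'$ or in neither, with probabilities $\frac14,\frac14,\frac12$. For every $C\succeq0$ of trace one on $\mathcal H$ there is a mixture $\mu$ such that*

$$\mathbb E\operatorname{tr}\big(C\,C_S\,D_{S'}\big)\le\operatorname{tr}(K_\mu D)\qquad\text{for all }D\succeq0 .$$

The proof is in Appendix A.3. The proposition makes no assumption on rank, so it also describes $\Omega^*$ in general. For $\|g\|=1$ let

$$\Pi(g)=2^{-p}\sum_{S\subseteq[p]}\operatorname{tr}\big[(C^g_S)^2\big],$$

where each trace is taken on $\mathcal H_S$. This is the acceptance probability of the product test.

**Theorem 5** *For all finite-dimensional complex Hilbert spaces $\mathcal H_1,\dots,\mathcal H_p$ and every $g\in\mathcal H^T$ with $\|g\|=1$,*

$$\Pi(g)^2\le\Omega^*(g)^2\le\Pi(g)^{1/19}.$$

*In particular, if $\Pi(g)\ge\eta>0$, then for some root the components of $g$ of depth at most $14\ln(2/\eta^2)$ have total squared norm at least $\eta^2/2$.*

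The proof is in Appendix A.6. In words, a state passes the product test with inverse-polynomial probability exactly when an inverse-polynomial part of it lies within logarithmic depth of a product state.

## 4. Optimization Algorithm

The complexity bounds for HKL and gHKL are stated in terms of the final size of the active set. With learned roots, that size can be bounded in advance. We show this for the population squared loss.

> **Algorithm 1** Active Set Algorithm
>
> **Input:** a target $f\in\mathcal H^T$ and a number of rounds $N$.
> Set $g_0=f$.
> **for** $n=0,\dots,N-1$ **do**
> &emsp;Choose a root $u^n$ that maximizes $\langle g_n,K_ug_n\rangle$, and set $h_n=K_{u^n}g_n$.
> &emsp;Let $g_{n+1}$ be $f$ minus its orthogonal projection onto $\operatorname{span}\{h_0,\dots,h_n\}$.
> **end for**
> **Output:** $f-g_N$.

**Theorem 6** *Let the features be independent, and let $f\in\mathcal H^T$ have $\|f\|=1$ and unfolding rank at most $r$. Then Algorithm 1 satisfies $\|g_N\|^4\le8r^2/N$ for all $N\ge1$.*

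The proof, in Appendix A.7, combines Theorem 1 with the standard analysis of orthogonal greedy algorithms (Barron et al., 2008). The theorem bounds the number of selected kernels. It does not bound the cost of a round.

## 5. Rule Ensemble Learning

We now turn to a single task and to the $\ell_1$ penalty on the rules themselves:

$$\|f\|_*=\inf\Big\{\sum_i|c_i| \;:\; f=\sum_ic_i\phi^i,\ \text{each }\phi^i\text{ a complex-valued rule with }\|\phi^i\|=1\Big\}.$$

This is the nuclear norm of $f$ over $\mathbb C$.

**Theorem 7** *Let the features be independent, and let $f\in\mathcal H$ have $\|f\|=1$ and unfolding rank at most $r$. For every $\epsilon\in(0,1]$ there is $\tilde f\in\mathcal H$ with*

$$\|f-\tilde f\|\le\epsilon\qquad\text{and}\qquad\|\tilde f\|_*\le(5r)^{60\ln(3r/\epsilon)} .$$

*In particular, some complex-valued rule $\phi$ of unit norm satisfies $|\langle\phi,f\rangle|\ge\frac12(5r)^{-60\ln(6r)}$.*

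Expanding the function from Theorem 1 into rules would bring back a dependence on $p$, because the pieces attached to its roots need not have low rank. We therefore build the pieces from slices of $f$, which inherit its rank.

For $S\subseteq[p]$, let $z=\bigotimes_{j\in S}z_j$, where the $z_j\in\mathcal H_j$ are independent standard complex Gaussian vectors. The corresponding *slice* is $f_z=(z^*\otimes I)f\in\mathcal H_{S^c}$. For a function $h$ of any subset of the features, put

$$L(h)=\min_u\sum_v(6/5)^{|v|}\|h^u_v\|^2\ \ge\ \|h\|^2,$$

where $u$ ranges over the roots on those features. The next lemma controls the depth of a slice about its best root.

**Lemma 8** *Let $f\in\mathcal H$ have $\|f\|=1$, and put $\Lambda_S=2^{-|S|}\,\mathbb E_z\,L(f_z)^2$. Then $2^{-p}\sum_{S\subseteq[p]}\Lambda_S\le1$.*

Lemma 8 is proved in Appendix A.8 and Theorem 7 in Appendix A.9.

## 6. Lower Bounds

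Three examples show the limits of these results. The tensors are classical. The second underlies the inequality of Mermin (1990), and the third is the determinant, whose nuclear norm was computed by Derksen (2016).

**Proposition 9** *In each case below there are independent features and a function $f$ of unit norm such that the stated bound holds for every $\tilde f\in\mathcal H$ with $\|f-\tilde f\|\le1/2$.*

1. *For every $r$ and all sufficiently large $p$, the function $f$ is a combination of $r$ conjunctions, and $\Omega(\tilde f)\ge\sqrt{r/8}$.*
2. *For every $p$, the function $f$ is a combination of $p+1$ real-valued rules on $\{-1,1\}^p$. Every mixture of real-valued roots has $\|\tilde f\|_\mu\ge8^{-1/2}(28/27)^{p/2}$. Every representation of $\tilde f$ by real-valued rules of unit norm has total weight at least $8^{-1/2}\,2^{p/2}$.*
3. *For every $p$, the function $f$ has unfolding rank at most $r=2^p$, and $\|\tilde f\|_*\ge\frac12\sqrt{p!}$. This exceeds $r^{c\log\log r}$ for an absolute constant $c>0$ and all large $p$.*

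The proof is in Appendix A.10. By the first part, polynomial growth in Theorem 1 is necessary. By the second, Theorems 1 and 7 both need complex values. By the third, Theorem 7 cannot be made polynomial under its hypothesis. On functions of small unfolding rank, rooted kernels therefore have a superpolynomial advantage in norm over single rules.

## 7. Summary

For independent features, an ensemble of few rules can be approximated in $L_2$ by a function of small convex norm, whatever the number of features. The bound is polynomial for hierarchical kernels with learned complex roots, including in the multi-task setting. It is quasi-polynomial for the $\ell_1$ penalty on complex-valued rules. The same method gives an inverse theorem for the product test.

These are results about approximation. They give no bound on sample size or running time, and the approximating rules need not be Boolean conjunctions. Two quantitative gaps remain at fixed accuracy. The optimal bound in Theorem 1 lies between the orders $\sqrt r$ and $r$. The optimal exponent of $r$ in Theorem 7 lies between the orders $\log\log r$ and $\log r$.

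## Appendix A.

### A.1 Two Standard Identities

On two copies of $\mathcal H$, let $F^S$ exchange the factors indexed by $S$, and let $\operatorname{tr}_2$ denote the trace over the second copy. Then

$$\operatorname{tr}_2\big[F^S(I\otimes D)\big]=\operatorname{tr}_2\big[(I\otimes D)F^S\big]=D_S . \tag{4}$$

It suffices to check this on product operators $D$.

Let $z$ be a centered, circularly symmetric complex Gaussian vector with covariance $G$, and let $F$ exchange two copies of its space. Wick's formula gives

$$\mathbb E\,[zz^*\otimes zz^*]=(G\otimes G)(I+F). \tag{5}$$

### A.2 Proof of Lemma 3

Let $P=uu^*$, $Q=I-P$ and $G=P+\frac{11}{10}Q$. With $z$ as in (5), define

$$Y=(G\otimes G)\Big(I-\tfrac15(I-F)\Big)=\tfrac35\,G\otimes G+\tfrac15\,\mathbb E\,[zz^*\otimes zz^*].$$

In finite dimensions, the mean of an integrable random vector is a finite convex combination of its values. Hence $Y=\sum_iA_i\otimes A_i$ for finitely many $A_i\succeq0$.

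*The trace bound.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $B$, and put $\beta=1-\lambda_1$. Then $GB$ has eigenvalues $\gamma_i\lambda_i$, where $\gamma_1=1$ and $\gamma_i=11/10$ for $i>1$. Therefore

$$\sum_i(\operatorname{tr}A_iB)^2=\operatorname{tr}[Y(B\otimes B)]=\Big(1+\frac\beta{10}\Big)^2-\frac15\sum_{i\ne l}\gamma_i\gamma_l\lambda_i\lambda_l .$$

The first term is at most $1+0.21\beta$. In the last sum $\gamma_i\gamma_l\ge11/10$, and

$$\sum_{i\ne l}\lambda_i\lambda_l=1-\sum_i\lambda_i^2\ge\beta .$$

The total is thus at most $1+0.21\beta-0.22\beta\le1$.

*The operator bound.* Put $Z=G\otimes G\otimes K$. Since $W=I-\frac14(I-F_{12})-\frac14(I-F_{13})$, we have

$$Y\otimes K-W=(Z-I)+\Big(\tfrac14I-\tfrac15Z\Big)(I-F_{12})+\tfrac14(I-F_{13}).$$

The operator $Z$ commutes with $F_{12}$ and satisfies $Z\preceq1.21\,I$. The middle term is therefore positive semidefinite. Also $Z\succeq G\otimes I\otimes K$. It remains to prove, on the first and third copies, that

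$$G\otimes K-I+\tfrac14(I-F)\succeq0 . \tag{6}$$

This operator preserves the ranges of $P\otimes P$, of $Q\otimes Q$ and of $Q\otimes P+P\otimes Q$. It vanishes on the first. It is positive on the second, because $\frac{11}{10}\cdot\frac{13}{14}>1$. A vector in the third has the form $y\otimes u+u\otimes w$ with $y,w\perp u$, and there the quadratic form equals

$$\tfrac1{10}\|y\|^2-\tfrac1{14}\|w\|^2+\tfrac14\|y-w\|^2 .$$

By the Cauchy–Schwarz inequality,

$$\|w\|^2\le\big(\|y\|+\|y-w\|\big)^2\le(10+4)\Big(\tfrac1{10}\|y\|^2+\tfrac14\|y-w\|^2\Big).$$

This proves (6). ∎

### A.3 Proof of Proposition 4

Let $\mathbf W=\bigotimes_jW_j$, where $W_j$ is the operator $W$ on three copies of $\mathcal H_j$. Expanding the product gives $\mathbf W=\mathbb E\,[F_{12}^SF_{13}^{S'}]$. By (4),

$$\operatorname{tr}[\mathbf W(C\otimes C\otimes D)]=\mathbb E\operatorname{tr}(C\,C_S\,D_{S'}). \tag{7}$$

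We prove the following by induction on $p$. For every $C\succeq0$ there is a finitely supported nonnegative measure $\mu$ on roots, of total mass at most $(\operatorname{tr}C)^2$, such that the left side of (7) is at most $\sum_u\mu(u)\operatorname{tr}(K_uD)$ for all $D\succeq0$.

For $p=0$ the operators are scalars, and we give the empty root mass $C^2$. Let $p\ge1$. The case $C=0$ is trivial, so by homogeneity assume $\operatorname{tr}C=1$. Apply Lemma 3 to $B=C_{\{1\}}$ to obtain $u_1$, $K$ and the $A_i$. On the remaining features define

$$C^i=\operatorname{tr}_{\mathcal H_1}[(A_i\otimes I)C],\qquad D'=\operatorname{tr}_{\mathcal H_1}[(K\otimes I)D].$$

These operators are positive semidefinite, as one sees by placing a square root of $A_i$ or $K$ on each side. Since $\mathbf W'=\bigotimes_{j>1}W_j\succeq0$, Lemma 3 gives

$$\operatorname{tr}[\mathbf W(C\otimes C\otimes D)]\le\sum_i\operatorname{tr}[\mathbf W'(C^i\otimes C^i\otimes D')].$$

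Let $\mu_i$ be the measure that the induction hypothesis provides for $C^i$. Put $\mu(u_1,u')=\sum_i\mu_i(u')$. This measure does not depend on $D$. Its mass is at most

$$\sum_i(\operatorname{tr}C^i)^2=\sum_i(\operatorname{tr}A_iB)^2\le1 .$$

Since $\operatorname{tr}(K_{u'}D')=\operatorname{tr}(K_{(u_1,u')}D)$, the induction is complete. Adding mass to any root preserves the inequality, so $\mu$ can be made a probability distribution. ∎

### A.4 Proof of Theorem 1

Let $C=C^f$, and take $\mu$ from Proposition 4. Put $\lambda=\epsilon^2/r$. Let $E_S$ be the spectral projection of $C_S$ onto its eigenvalues that are at least $\lambda$. Since $C_S$ has at most $r$ nonzero eigenvalues,

$$\|f-E_Sf\|^2\le r\lambda=\epsilon^2 .$$

Define $\tilde f=\mathbb E\,[E_Sf]$, with $S$ as in Proposition 4. Then $\|f-\tilde f\|\le\epsilon$.

Fix $g\in\mathcal H^T$ and put $D=C^g$. For disjoint $S,S'$, arrange $E_Sf$ and $g$ as matrices $X$ and $Y$. The rows are indexed by an orthonormal basis of $\mathcal H_{S'}$. The columns are indexed by the task and an orthonormal basis for the remaining features. Then $D_{S'}=YY^*$. Because $E_S$ acts only on the column index, $\operatorname{rank}X\le\operatorname{rank}C_{S'}\le r$. Using $C_S\succeq\lambda E_S$, we get

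$$\operatorname{tr}(C\,C_S\,D_{S'})\ge\lambda\langle E_Sf,D_{S'}E_Sf\rangle=\lambda\|Y^*X\|_F^2\ge\frac\lambda r\,|\operatorname{tr}Y^*X|^2=\frac\lambda r\,|\langle g,E_Sf\rangle|^2 .$$

Take expectations. Jensen's inequality and Proposition 4 give

$$|\langle g,\tilde f\rangle|^2\le\frac{r^2}{\epsilon^2}\,\langle g,K_\mu g\rangle\qquad\text{for all }g. \tag{8}$$

The choice $g=K_\mu^{-1}\tilde f$ yields $\|\tilde f\|_\mu\le r/\epsilon$.

If $f$ is real, every $E_S$ commutes with conjugation, so $\tilde f$ is real. Then (8) also holds for the mixture $\bar\mu$ of the conjugate roots, and hence for $(\mu+\bar\mu)/2$. The kernel of this mixture is $\sum_u\mu(u)\operatorname{Re}k_u$. ∎

### A.5 Proof of Corollary 2

Let $h=K_\mu^{-1}\tilde f$. Then

$$\tilde f=\sum_u\mu(u)K_uh,\qquad\sum_u\mu(u)\|K_uh\|_u^2=\|\tilde f\|_\mu^2\le(r/\epsilon)^2 .$$

Put $k=\lfloor28\ln(r/\epsilon^2)\rfloor$. Let $\psi_u$ be the part of $K_uh$ of depth at most $k$ about $u$, and set $\hat f=\sum_u\mu(u)\psi_u$. Since $\theta\le e^{-1/14}$,

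$$\|K_uh-\psi_u\|\le\theta^{(k+1)/2}\|K_uh\|_u\le(\epsilon^2/r)\|K_uh\|_u .$$

Hence $\|\tilde f-\hat f\|\le\epsilon$. Also $\|\psi_u\|'_u\le(\theta')^{-k/2}\|K_uh\|_u$. For every $g$, the Cauchy–Schwarz inequality now gives

$$|\langle g,\hat f\rangle|\le\langle g,K'_\mu g\rangle^{1/2}\,(\theta')^{-k/2}\,r/\epsilon .$$

Take $g=(K_\mu')^{-1}\hat f$, and note that $(\theta')^{-k/2}\le(r/\epsilon^2)^{14\ln(1/\theta')}$. ∎

### A.6 Proof of Theorem 5

Write $C=C^g$ and $M=2^{-p}\sum_SC_S$, an operator on $\mathcal H$. Then $\Pi(g)=\operatorname{tr}(CM)$.

*The lower bound.* On three copies of one feature space, put $J_{12}=(I+F_{12})/2$ and $J_{13}=(I+F_{13})/2$. Then $W=(J_{12}+J_{13})/2$. We claim that

$$J_{13}J_{12}=W^{1/2}\,U\,W^{1/2}\qquad\text{for some }U\text{ with }\|U\|\le1. \tag{9}$$

It suffices to check this in each irreducible representation of the symmetric group on three letters. In the trivial representation, $W=J_{13}J_{12}=1$. In the sign representation both vanish. In the two-dimensional representation, $J_{12}=aa^*$ and $J_{13}=bb^*$ for unit vectors with $|\langle a,b\rangle|=1/2$. There $W$ is invertible, and for all $y,w$,

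$$|\langle y,J_{13}J_{12}w\rangle|=\tfrac12|\langle y,b\rangle|\,|\langle a,w\rangle|\le\langle y,Wy\rangle^{1/2}\langle w,Ww\rangle^{1/2}.$$

This proves (9).

Take the tensor product of (9) over the features, and write $\mathbf J_{12},\mathbf J_{13}$ for the resulting projections. A tensor product of contractions is a contraction. Hence, using (4),

$$\operatorname{tr}[\mathbf W\,C^{\otimes3}]\ge\big|\operatorname{tr}[\mathbf J_{13}\mathbf J_{12}\,C^{\otimes3}]\big|=\operatorname{tr}(CM^2)\ge(\operatorname{tr}CM)^2=\Pi(g)^2 .$$

By (7) and Proposition 4 with $D=C$, the left side is at most $\langle g,K_\mu g\rangle\le\Omega^*(g)^2$.

*The upper bound.* Fix a root $u$ and put $u_S=\bigotimes_{j\in S}u_j$. Then

$$\sum_v2^{-|v|}\|g_v^u\|^2=2^{-p}\sum_S\langle u_S,C_Su_S\rangle\le2^{-p}\sum_S\big(\operatorname{tr}C_S^2\big)^{1/2}\le\Pi(g)^{1/2}.$$

Since $\theta^{19/2}\le1/2$, Jensen's inequality shows that the left side is at least $\langle g,K_ug\rangle^{19/2}$.

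*The last assertion.* Take a root with $\langle g,K_ug\rangle\ge\eta^2$. The components of depth greater than $14\ln(2/\eta^2)$ contribute at most $\eta^2/2$ to this quantity. The others contribute at most their total squared norm. ∎

### A.7 Proof of Theorem 6

Let $a_n=\|g_n\|^2\le1$. If some $a_n$ vanishes, all later ones do, so assume they are positive. Since $g_n$ is the residual of an orthogonal projection, $a_n=\langle g_n,f\rangle$. Theorem 1 with $\epsilon=\sqrt{a_n}/2$, together with (3), gives

$$a_n\le\frac{a_n}2+\frac{2r}{\sqrt{a_n}}\,\Omega^*(g_n),\qquad\text{so}\qquad\Omega^*(g_n)^2\ge\frac{a_n^3}{16r^2}.$$

Since $K_u^2\preceq K_u$,

$$a_{n+1}\le\|g_n-K_{u^n}g_n\|^2\le a_n-\Omega^*(g_n)^2\le a_n\Big(1-\frac{a_n^2}{16r^2}\Big).$$

The inequality $(1-t)^{-2}\ge1+2t$ now yields $a_{n+1}^{-2}\ge a_n^{-2}+1/(8r^2)$. Summing over $n$ proves the theorem. ∎

### A.8 Proof of Lemma 8

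For $C\succeq0$, define

$$L(C)=\min_u\operatorname{tr}\Big[C\bigotimes_j\big(P_j+\tfrac65Q_j\big)\Big],\qquad C^z=(z^*\otimes I)\,C\,(z\otimes I),$$

$$\Lambda(C)=2^{-p}\sum_S2^{-|S|}\,\mathbb E_z\,L(C^z)^2 .$$

We prove $\Lambda(C)\le(\operatorname{tr}C)^2$ by induction on $p$. The lemma is the case $C=ff^*$.

For $p=0$ there is equality. For $p\ge1$, assume by homogeneity that $\operatorname{tr}C=1$. Let $B=C_{\{1\}}$ have largest eigenvalue $1-\beta$, with unit eigenvector $u_1$.

The sets $S$ that contain $1$ contribute $\frac14\mathbb E_{z_1}\Lambda(C^{z_1})$, where $C^{z_1}$ is the slice in the first feature alone. By the induction hypothesis and (5), this is at most

$$\tfrac14\,\mathbb E\,\langle z_1,Bz_1\rangle^2=\tfrac14\big(1+\operatorname{tr}B^2\big)\le\tfrac12-0.25\beta .$$

For the sets that do not contain $1$, use $u_1$ as the first entry of the root in the minimum. Put $\hat C=\operatorname{tr}_{\mathcal H_1}[((P_1+\frac65Q_1)\otimes I)C]$. Then $L(C^z)\le L(\hat C^z)$, so these sets contribute at most

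$$\tfrac12\Lambda(\hat C)\le\tfrac12(1+\beta/5)^2\le\tfrac12+0.22\beta .$$

The two contributions sum to at most one. ∎

### A.9 Proof of Theorem 7

Put $\delta=\epsilon/3$, $\kappa=\delta^4/r^2$, $\omega=\ln(3r/\epsilon)$ and $k=\lfloor55\omega\rfloor$. Let $|||\cdot|||$ be the norm on $\mathcal H$ whose unit ball is

$$\big\{a+b \;:\; \|a\|_*\le2(5r)^k,\ \ \|b\|\le(5/6)^{(k+1)/2}\big\}.$$

**Step 1: if $h\in\mathcal H$ has unfolding rank at most $r^2$, then $|||h|||\le L(h)^{1/2}$.**

By homogeneity assume $L(h)=1$, attained at the root $u$. Let $h_\ell=\sum_{|v|=\ell}h_v^u$. Then $\|h\|\le1$ and $\|\sum_{\ell>k}h_\ell\|^2\le(5/6)^{k+1}$. It suffices to show that $\|h_\ell\|_*\le(5r)^\ell$. This is clear for $\ell=0$.

For $\ell\ge1$, color the features independently and uniformly with $\ell$ colors. Let $B_1,\dots,B_\ell$ be the color classes. Let $N_i$ be the orthogonal projection of $\mathcal H_{B_i}$ onto its components of depth exactly one, with $N_i=0$ if $B_i$ is empty. The vector $(\bigotimes_iN_i)h$ is the sum of those $h_v^u$ for which $v$ has exactly one feature of each color. Hence

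$$h_\ell=\frac{\ell^\ell}{\ell!}\,\mathbb E\Big[\Big(\bigotimes_iN_i\Big)h\Big],\qquad\frac{\ell^\ell}{\ell!}\le e^\ell .$$

For each coloring, $(\bigotimes_iN_i)h$ has norm at most one and lies in $\bigotimes_iN_i(\operatorname{ran}C^h_{B_i})$. Each factor of this space has dimension at most $r^2$. In a product of orthonormal bases of the factors, the absolute values of the coefficients therefore sum to at most $r^\ell$.

A unit vector in the range of $N_i$ has the form

$$y=\sum_{j\in B_i}w_j\otimes\bigotimes_{l\in B_i\setminus\{j\}}u_l,\qquad w_j\perp u_j,\quad\sum_j\|w_j\|^2=1 .$$

With $\zeta$ uniform on the unit circle, $y=\mathbb E\,[\bar\zeta\bigotimes_{j\in B_i}(u_j+\zeta w_j)]$. Consequently

$$\|y\|_*\le\prod_j(1+\|w_j\|^2)^{1/2}\le\sqrt e .$$

Combining the three estimates gives $\|h_\ell\|_*\le(e^{3/2}r)^\ell\le(5r)^\ell$.

**Step 2: most of $f$ is spanned by slices with controlled coefficients.**

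Fix $S\subseteq[p]$, and define on $\mathcal H_{S^c}$

$$A=2^{-|S|}\,\mathbb E_z\big[\|f_z\|^2f_zf_z^*\big].$$

The range of $A$ lies in $V=\operatorname{ran}C^f_{S^c}$, which has dimension at most $r$. Let $E$ be the spectral projection of $A$ onto its eigenvalues that are at least $\kappa$. Let $E^\perp$ project onto the orthogonal complement of $\operatorname{ran}E$ in $V$. Put $h=f-Ef=E^\perp f$. By (4) and (5),

$$r\kappa\ge\operatorname{tr}(E^\perp A)=2^{-|S|}\,\mathbb E_z\big[\|f_z\|^2\|h_z\|^2\big]=2^{-|S|}\sum_{R\subseteq S}\operatorname{tr}\big(C^f_RC^h_R\big),$$

where the last traces are taken on $\mathcal H_R$. The projections $E$ and $E^\perp$ are mutually orthogonal and act on features outside $R$. Thus $C_R^f=C_R^h+C_R^{Ef}\succeq C^h_R$. It follows that $C^h_R$ has rank at most $r$, and

$$\operatorname{tr}(C_R^fC_R^h)\ge\operatorname{tr}\big[(C_R^h)^2\big]\ge\|h\|^4/r .$$

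Hence $\|h\|^4\le r^2\kappa$, that is,

$$\|f-Ef\|\le\delta. \tag{10}$$

Every unit vector $y\in\operatorname{ran}E$ equals $Aw$ for some $w$ with $\langle w,Aw\rangle\le1/\kappa$. Put $c(z)=2^{-|S|}\|f_z\|^2\langle f_z,w\rangle$. The Cauchy–Schwarz inequality and $\|f_z\|^2\le L(f_z)$ give

$$y=\mathbb E_z[c(z)f_z],\qquad\mathbb E_z\big[|c(z)|\,L(f_z)^{1/2}\big]\le(\Lambda_S/\kappa)^{1/2}. \tag{11}$$

**Step 3: combining the two sides.**

By Lemma 8, some $S$ has $\Lambda_S+\Lambda_{S^c}\le2$, and so $\Lambda_S\Lambda_{S^c}\le1$. Apply Step 2 to $S$ and to $S^c$. This gives projections $E$ on $\mathcal H_{S^c}$ and $E'$ on $\mathcal H_S$. By (10), the function $f'=(E'\otimes E)f$ satisfies $\|f-f'\|\le2\delta$.

The singular value decomposition across $S$ gives $f'=\sum_i\sigma_i\,y_i'\otimes y_i$, with at most $r$ terms. Here $y_i'\in\operatorname{ran}E'$ and $y_i\in\operatorname{ran}E$ are unit vectors, and $\sum_i\sigma_i\le\sqrt r$. Expand both vectors by (11), using independent Gaussians $z'$ on $S^c$ and $z$ on $S$.

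A slice has unfolding rank at most $r$, because the range of each of its marginals lies in the range of the corresponding marginal of $f$. Thus $f_{z'}\otimes f_z$ has unfolding rank at most $r^2$. Also $L(f_{z'}\otimes f_z)\le L(f_{z'})L(f_z)$. Step 1 and (11) now give

$$|||f'|||\le\sqrt r\,\frac{(\Lambda_S\Lambda_{S^c})^{1/2}}{\kappa}\le\frac{r^{5/2}}{\delta^4}\le\delta e^{5\omega}.$$

Since $55\ln(6/5)>10$, we have $(5/6)^{(k+1)/2}\le e^{-5\omega}$. Therefore $f'=\tilde f+b$, where $\|b\|\le\delta$ and

$$\|\tilde f\|_*\le2\delta e^{5\omega}(5r)^k\le(5r)^{60\omega}.$$

Moreover $\|f-\tilde f\|\le3\delta=\epsilon$.

For the last assertion take $\epsilon=1/2$. Then $\frac12\le|\langle f,\tilde f\rangle|\le\|\tilde f\|_*\max_\phi|\langle f,\phi\rangle|$, where $\phi$ ranges over the rules of unit norm. ∎

### A.10 Proof of Proposition 9

In every case $|\langle f,\tilde f\rangle|\ge1/2$. It therefore suffices to bound $\langle f,K_uf\rangle$ and use (3), or to bound the correlation of $f$ with a rule of unit norm.

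*Part 1.* Let each feature be uniform on $[r]$, and let $e_1,\dots,e_r$ be the normalized indicators of its values. Take $f=r^{-1/2}\sum_ie_i^{\otimes p}$. For a root $u$, put $q_i=p^{-1}\sum_j|\langle u_j,e_i\rangle|^2$, so that $\sum_iq_i=1$.

Expand $r\langle f,K_uf\rangle$. Each off-diagonal term has modulus at most $(1-\theta)^p$. By the inequality of arithmetic and geometric means, followed by convexity in $(q_i)$, the diagonal terms sum to at most

$$\sum_i\big(\theta+(1-\theta)q_i\big)^p\le1+r\theta^p .$$

Hence $\Omega^*(f)^2\le2/r$ for all sufficiently large $p$.

*Part 2.* Let each feature be uniform on $\{-1,1\}$, and let $\chi(x)=(1+\mathrm ix)/\sqrt2$. The functions $\chi$ and $\bar\chi$ are orthonormal. Take

$$f=\frac{\chi^{\otimes p}+\bar\chi^{\otimes p}}{\sqrt2}=\sqrt2\,\cos\Big(\frac\pi4\sum_jx_j\Big).$$

This function depends only on $\sum_jx_j$, which takes $p+1$ values. By the Vandermonde determinant, it is a combination of the real rules $\prod_jt^{x_j}$ for $p+1$ distinct positive values of $t$.

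Every real unit vector $u_j$ has $|\langle u_j,\chi\rangle|^2=|\langle u_j,\bar\chi\rangle|^2=1/2$. Thus $\|K_u^{1/2}f\|\le\sqrt2\,(27/28)^{p/2}$ for every real root. Likewise $|\langle\phi,f\rangle|\le\sqrt2\,2^{-p/2}$ for every real rule $\phi$ of unit norm.

*Part 3.* Let each feature be uniform on $[p]$, with normalized indicators $e_1,\dots,e_p$. Take

$$f=(p!)^{-1/2}\sum_\sigma\operatorname{sgn}(\sigma)\,e_{\sigma(1)}\otimes\cdots\otimes e_{\sigma(p)},$$

where $\sigma$ ranges over the permutations of $[p]$. The range of $C_S^f$ consists of antisymmetric tensors, so its dimension is at most $\binom p{|S|}\le2^p$. By Hadamard's determinant inequality, every rule $\phi$ of unit norm has $|\langle\phi,f\rangle|\le(p!)^{-1/2}$. ∎
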